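\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\one}{\mathbf{1}}

\title{Strategyproof and Almost Competitive Congested Assignments\\ with Three or More Posts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the congested assignment problem of \citet{BM} when utilities are private.
For $n$ expected-utility maximizers and $m\ge 3$ posts, we give a polynomial-time randomized mechanism without money that is exactly strategyproof in expectation and almost competitive on every instance: with probability at least $1-1/n$, all but $O(m^2\log n)$ agents meet the condition of competitiveness once each congestion is changed by $O(m\log n)$ in their favor.
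However large a change is allowed, deterministic and ordinal strategyproof mechanisms fail $\Omega(n)$ agents in the worst case, and every strategyproof mechanism fails $\Omega(\min(m,n))$ agents, both in expectation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A congested assignment places $n$ agents at $m$ posts. Each agent cares about her post and dislikes its congestion, the number of agents placed there.
\citet{BM} treat congestion as a price and call an assignment \emph{competitive} if every agent has a best post at the current congestions.
Such an assignment is fair, weakly efficient, and essentially unique, and an approximate version always exists for agents with expected utilities.
\citet{CGW23,CGW25} find a competitive assignment in polynomial time whenever there is one.
These results take the preferences as given.
A planner has to ask for them, and an agent may gain by overstating how much congestion she tolerates.
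We ask how much of competitiveness survives if telling the truth must be a dominant strategy.

The usual recipe for truthfulness is to quote each agent prices that she cannot influence and to discard the resulting surplus.
Here nothing can be discarded.
A price is a head count, everybody at a post pays the same price, and the prices add up to exactly~$n$.
Even an agent whose wishes we ignore cares about the prices, so she cannot be trusted to set them.

We show that, with at least three posts, exact truthfulness nevertheless costs very little.
Our mechanism is randomized, reads cardinal utilities, runs in polynomial time, and is strategyproof in expectation.
It sets aside $O(m^2\log n)$ random agents.
With probability at least $1-1/n$, every other agent is \emph{$K$-content} for $K=O(m\log n)$: she weakly prefers her post with $K$ fewer agents to any other post with $K$ more (Theorem~\ref{thm:main}).
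There is no prior, and nothing is assumed about the utilities except that they decrease with congestion.
A variant for many posts leaves $O(\sqrt{mn\log n})$ agents not $K$-content in expectation, for $K=O(\sqrt{(n/m)\log n})$ (Theorem~\ref{thm:many}).

Each kind of relaxation in this statement is necessary, for every $m\ge2$.
Deterministic strategyproof mechanisms, lotteries over them, and strategyproof mechanisms that read only rankings all fail $\Omega(n)$ agents on some instance, whatever $K$ is.
So does every strategyproof mechanism if the slack $K$ is allowed on only one side of the comparison (Theorem~\ref{thm:linear}).
Even with slack on both sides, $\Omega(\min(m,n))$ exceptions are needed in expectation (Theorem~\ref{thm:m}).
Thus, for fixed $m\ge3$, the number of agents who pay for truthfulness is linear with ordinal reports and at most logarithmic with cardinal ones.
For growing $m$, their fraction can be made to vanish if $m=o(n/\log n)$, and cannot if $m=\Omega(n)$.
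We do not close the gap between $m$ and $m^2\log n$, and our mechanisms do not cover two posts.

The mechanism promises each agent her favorite among $m$ lotteries priced in markets from which she is absent.
For all but $m$ agents, the promise agrees almost exactly with one common vector of prices.
Each remaining agent is on the margin between two posts.
After a random perturbation of the market, she is therefore sometimes at one and sometimes at the other.
We keep the promise to her by correlating her post with noise in the congestions, and a third post absorbs the side effects.
The tiny error that remains is cancelled exactly in a rare event.

\paragraph{Related work}
The closest positive result is the strategyproof school choice mechanism of \citet{PTZ}.
There, a student consumes a per-capita resource level that the mechanism sets and that matches the enrollment only up to rounding.
We have no such freedom, since our agents experience the actual head count.
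For excludable public goods, \citet{JN} show that strategyproofness, efficiency, and an independence condition force a fixed number of users.
\citet{RR} and \citet{CKRW} use differential privacy to select approximate equilibria of large congestion and aggregative games.
Their mediators cover other classes of games and only make suggestions, whereas our assignments are binding.
However, they are only approximately truthful, and they need each agent to have a small effect on the utilities of the others.
For utilities in $[0,1]$, effects of order $1/n$, and fixed $m\ge3$, the error in the main theorem of \citet{CKRW} is $\tilde O(n^{-1/3})$.
In that case our mechanism has no incentive error, and the expected envy of each agent is $O((\log n)/n)$.
\citet{NST} obtain exact truthfulness by mixing a private mechanism with a rare branch that punishes lies; their general theorem is for finite type spaces.
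We borrow this two-branch shape, but our rare branch cancels an agent's influence, and so needs no gap between types.

Several other ingredients are classical.
Prices computed without the agent who faces them appear in exchange economies \citep{CH,Kov}, and agents set aside to absorb an imbalance appear in budget-balanced mechanisms \citep{Fal}.
Our auction follows \citet{CK} and \citet{DG}, and Lemma~\ref{lem:auction} adapts the blocking lemma for stable matchings \citep{GS}.
The noise is a discrete form of that of \citet{DMNS}.

\paragraph{Paper outline}
Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:mech} describes and analyzes the two mechanisms, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, $e_x$ for the unit vector with index~$x$, and $\one$ for the all-ones vector.
An instance has a set $A=\{a_1,\dots,a_m\}$ of \emph{posts} and a set $V$ of $n\ge2$ \emph{agents}.
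A \emph{cell} is a pair of a post and a congestion.
Each agent $v$ has a utility function $u_v\colon A\times[n]\to\mathbb R$ that is strictly decreasing in the congestion.
An \emph{assignment} maps agents to posts.
Its \emph{congestion profile} $s=(s_a)_{a\in A}$ counts the agents at each post, and an agent at $a$ receives the cell $(a,s_a)$.
We let $\clip{k}=\min(n,\max(1,k))$.

A \emph{mechanism} maps reported utility functions to a random assignment.
The \emph{lottery} of an agent is the distribution of her cell, viewed as a vector indexed by cells.
In statements about running time, utilities are rational, and drawing from an explicitly listed rational distribution counts as an elementary operation.

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} (SP) if, whatever the others report, every agent maximizes her expected utility by reporting truthfully.
It is \emph{SD-strategyproof} (SD-SP) if truthful reporting even maximizes, for every real $t$, the probability that her utility is at least~$t$.
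\end{definition}

Deterministic SP mechanisms and fixed lotteries over them are SD-SP.
So is every SP mechanism that reads only the rankings of the cells, because truth must then be optimal for all utility functions with the same ranking.

\begin{definition}[Content and misplaced agents]
Let agent $v$ be at post $a$ in an assignment with profile~$s$.
She is \emph{$(K,K')$-content} if
\[
u_v(a,\clip{s_a-K})\ \ge\ u_v(b,\clip{s_b+K'})\qquad\text{for all } b\in A,
\]
and \emph{$K$-content} if she is $(K,K)$-content.
She is \emph{misplaced} if $u_v(b,n)>u_v(a,1)$ for some post~$b$.
\end{definition}

An assignment is competitive exactly if all agents are $0$-content.
If one more unit of congestion never costs $v$ more than $\Delta$, then being $K$-content bounds her envy $u_v(b,\clip{s_b})-u_v(a,s_a)$ by $2K\Delta$.
A misplaced agent is not $(K,K')$-content for any $K,K'$.
Nash stable assignments, which always exist \citep{Mil}, misplace nobody.
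SP mechanisms cannot achieve even this.

\begin{example}\label{ex:types}
Given two posts $a,b$ and a threshold $k$, define three types by their \emph{base utilities}:
\begin{itemize}
\item $X$ has value $1$ for all cells at $a$;
\item $Y$ has value $1$ for all cells at $b$;
\item $F$ has value $1$ for the cells $(a,j)$ with $j\le k$, and value $1/2$ for all cells at~$b$.
\end{itemize}
All other base utilities are~$0$.
The utility of a cell with congestion $j$ is its base utility minus $\eta j/n$, where $\eta=10^{-3}$.

Let $n=2$ and $k=1$, and suppose that an SP mechanism never misplaces an agent.
At the reports $(X,F)$, the first agent is at~$a$.
The second could secure $b$ by reporting $Y$, so she must be at~$b$.
Hence at $(F,F)$ the first agent can obtain $(a,1)$ by reporting~$X$.
Likewise, so can the second.
Both must therefore receive $(a,1)$ when truthful, which is impossible.
\end{example}

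\section{Mechanisms for Almost Competitive Assignments}\label{sec:mech}

Throughout this section $m\ge3$.
The main mechanism is Algorithm~\ref{alg:main}.
For a rational failure probability $\delta\in(0,1/2]$, it uses the parameters
\begin{equation}\label{eq:par}
\lambda=1+\frac1{16m},\quad
L=3+\Big\lceil\log_\lambda\frac{96m^2n^2}{\delta}\Big\rceil,\quad
N=\Big\lceil\frac{4mn^2}{\delta}\Big\rceil,\quad
P=2L+2m+1 .
\end{equation}

\begin{algorithm}[ht]
\caption{A strategyproof and almost competitive mechanism}\label{alg:main}
\KwIn{Reported utilities $(u_v)_{v\in V}$ and a failure probability $\delta$.}
\KwOut{An assignment.}
Order the agents uniformly at random. The first $\min(n,mP)$ form the \emph{reserve}, and the others form the set $M$ of \emph{bidders}\;
\lIf{$M=\emptyset$}{\Return the assignment with all agents at $a_1$}
With probability $\delta$, \Return the result of the repair step (Construction~\ref{con:repair})\;
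Draw a base load $o$ and a congestion profile $s$ (Construction~\ref{con:main})\label{line:draw}\;
Compute a distribution $x_v$ over posts for each bidder $v$ (Construction~\ref{con:main})\;
\Return a random assignment with profile $s$ in which each bidder $v$ is at post $a$ with probability $x_v(a)$\label{line:return}\;
\end{algorithm}

The reports of the reserve are never read.
We prove strategyproofness for every order of the agents, so from now on we fix the order and assume $M\neq\emptyset$.
We call lines~\ref{line:draw}--\ref{line:return} the \emph{main step}.
Section~\ref{sub:repair} shows that the main step only has to approximate suitable target lotteries.
Section~\ref{sub:prices} prepares the menus from which the targets are chosen, Section~\ref{sub:deliver} approximates the targets, and Section~\ref{sub:correct} combines the parts.
Section~\ref{sub:many} gives the variant for many posts.

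\subsection{Reduce to Approximating Target Lotteries}\label{sub:repair}

Let $C=A\times[n-1]$.
Consider any main step that reads only the reports of the bidders.
Suppose that, for each bidder $v$ and each list of reports, we have a \emph{target}~$\mu_v$, which is a distribution on $C$, and a random vector $\xi_v\in\mathbb R^C$ with the following properties.
\begin{enumerate}[(T1)]
\item Whatever the others report, truthful reporting maximizes the expected utility of $v$ for $\mu_v$.
\item The mean of $\xi_v$ is $\mu_v$ minus the lottery of $v$ in the main step. Moreover, the entries of $\xi_v$ always sum to zero, and always $\|\xi_v\|_1\le\delta/(mn^2)$.
\end{enumerate}

\begin{construction}[Repair step]\label{con:repair}
Arrange $C$ as a tree with root $(a_1,1)$.
The parent of $(a,k)$ is the root if $a\ne a_1$, and it is $(a_2,1)$ if $a=a_1$ and $k\ge2$.
A non-root cell $\kappa$ and its parent $\kappa'$ have different posts and total congestion at most~$n$.
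Fix a congestion profile $s^\kappa$ containing both, by putting the remaining congestion on a third post.

Draw a bidder $v$ and a non-root cell $\kappa$ uniformly and independently.
Seat the other bidders according to $s^\kappa$, in a way that depends only on $(v,\kappa)$ and leaves a free seat in both $\kappa$ and~$\kappa'$.
This is possible because the reserve is not empty.
Draw $\xi_v$, and let $S_\kappa$ be the sum of its entries over the subtree rooted at~$\kappa$.
Seat $v$ in $\kappa$ with probability
\[
\frac12+\frac{1-\delta}{\delta}\,|M|\,(|C|-1)\,S_\kappa ,
\]
and in $\kappa'$ otherwise. The reserve fills the remaining seats. \hfill$\diamond$
\end{construction}

\begin{lemma}\label{lem:repair}
Under (T1) and (T2), running the repair step with probability $\delta$ and the main step otherwise is an SP mechanism.
\end{lemma}

\begin{proof}
Since $\xi_v$ sums to zero, $|S_\kappa|\le\|\xi_v\|_1/2$.
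As $|M|(|C|-1)\le mn^2$, the displayed probability lies in $[0,1]$.

Fix a bidder $v$.
When another bidder is drawn, the cell of $v$ does not depend on any report.
Also $\sum_\kappa S_\kappa(e_\kappa-e_{\kappa'})=\xi_v$, where the sum is over non-root cells.
Indeed, the entry at a cell is its subtree sum minus the subtree sums of its children, and the subtree sum of the root is zero.
So the lottery of $v$ in the repair step is $\beta_v+\frac{1-\delta}{\delta}\mathbb E[\xi_v]$, for a distribution $\beta_v$ that depends on no report.
Her overall lottery is
\[
(1-\delta)(\mu_v-\mathbb E[\xi_v])+\delta\beta_v+(1-\delta)\mathbb E[\xi_v]=(1-\delta)\mu_v+\delta\beta_v ,
\]
and (T1) applies. An agent in the reserve has no influence at all.
\end{proof}

\subsection{Determining Prices and Menus}\label{sub:prices}

This subsection and Lemma~\ref{lem:shift} below hold for all $\lambda>1$, $L\ge4$, and $N\ge1$.
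Let
\[
Z=\Big\{z\in\mathbb Z^A : \sum_a z_a=0,\ \|z\|_\infty\le L\Big\},
\]
and let $\rho$ be the distribution on $Z$ with $\rho(z)$ proportional to $\lambda^{-\|z\|_1}$.
Thus
\begin{equation}\label{eq:lip}
\rho(z')\ge\lambda^{-\|z-z'\|_1}\rho(z)\qquad\text{for all }z,z'\in Z.
\end{equation}
Let $\theta$ be the probability that $\|z\|_\infty\ge L-3$ for $z\sim\rho$.

\begin{observation}\label{obs:tail}
We have $\theta\le8m\lambda^{3-L}$. If $L$ is defined from $\lambda$ as in \eqref{eq:par}, then $\theta\le\delta/(12mn^2)$.
\end{observation}

\begin{proof}
Let $g(k)=\lambda^{-|k|}$ for $|k|\le L$ and $g(k)=0$ otherwise.
Then $\Pr[z_a=k]$ is proportional to $g(k)\,g^{*(m-1)}(-k)$.
Convolutions of symmetric unimodal sequences are symmetric and unimodal, so the second factor is largest at $k=0$.
Hence $\Pr[z_a=k]\le\lambda^{-|k|}$.
Sum over the $m$ posts and the eight values of $k$ with $L-3\le|k|\le L$.
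\end{proof}

For a real $x$, let $\rd(x)$ be the random integer in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean~$x$.
For a vector $p$ with integer sum and partial sums $0=\Sigma_0,\Sigma_1,\dots,\Sigma_m$, let $\rd(p)$ have the entries $\lfloor \Sigma_j+U\rfloor-\lfloor \Sigma_{j-1}+U\rfloor$, with $U$ uniform in $[0,1)$.
This vector takes at most $m$ values, has the same sum as $p$, and its entry at $a$ is distributed as $\rd(p_a)$.

The \emph{ticket} $[a,x]$ for post $a$ at \emph{price} $x$ is the distribution of $(a,\rd(x)+z_a)$, where $z\sim\rho$ is independent of the rounding.
Its \emph{value} to $v$ is $\mathbb E\,u_v(a,\clip{\rd(x)+z_a})$, which is non-increasing in~$x$.
Note that
\begin{equation}\label{eq:ticket}
\big\|[a,x]-[a,x']\big\|_1\le2|x-x'| .
\end{equation}
Given one price for each post, $v$ \emph{demands} the post whose ticket has the highest value according to her report.
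Ties go to the smallest index.

\begin{construction}[Auction]\label{con:auction}
Replace each bidder by $N$ \emph{clones} of weight $1/N$ with her reported utilities.
Each post $a$ has a \emph{clock} $\tau_a\in\mathbb Z_{\ge0}$.
It determines a \emph{list price} $\pi(\tau_a)$ and a \emph{personal price} for each clone, all zero at $\tau_a=0$.
The ticks of a clock come in rounds of length $1+N|M|$.
The first tick of a round raises the list price by $1/N$.
The other ticks raise the personal prices by $1/N$, one clone at a time, in a fixed order in which the clones of each bidder are consecutive.
So a personal price is either the list price or $1/N$ less.

A \emph{market} $(W,w)$ consists of a set $W\subseteq M$ and a \emph{base load} $w\in\mathbb Z_{\ge0}^A$ with $|W|+\sum_aw_a=n$.
The meaning of the clocks is the same in all markets.
Let $D_a(\tau)$ be the total weight of the clones of $W$ that demand $a$ at their personal prices.
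The \emph{excess} of $a$ is
\[
\ex_a(\tau)=w_a+D_a(\tau)-\pi(\tau_a),
\]
and $\tau$ \emph{clears} the market if all excesses are zero.
Start from $\tau=0$ and, while some post has positive excess, advance the clock of the first such post by one tick.
The final vector is the \emph{outcome} of the market. \hfill$\diamond$
\end{construction}

Excesses are multiples of $1/N$ and are initially non-negative.
A tick at $a$ lowers $\ex_a$ by at most $1/N$ and lowers no other excess, so they stay non-negative.
A clock advances only while its list price is below~$n$.
Hence the auction stops after $O(mn^2N^2)$ ticks, and its outcome clears the market.
At any clearing vector, the list prices sum to $n$ and are at least the base loads.

For $B\subseteq A$, write $\ex_B=\sum_{a\in B}\ex_a$.
Suppose that $\tau'\le\tau$ on $B$ and $\tau'\ge\tau$ outside~$B$.
Then every clone that demands a post of $B$ at $\tau$ also does so at $\tau'$, and hence
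\begin{equation}\label{eq:gs}
\ex_B(\tau')\ \ge\ \ex_B(\tau)+\sum_{a\in B}\big(\pi(\tau_a)-\pi(\tau'_a)\big)\ \ge\ \ex_B(\tau).
\end{equation}
A \emph{push to $b$} changes a market by deleting one bidder or one unit of base load, and adding one unit of base load at~$b$.
The following lemma controls the effect of a push.

\begin{lemma}\label{lem:auction}
Let $\tau$ be the outcome of a market.
\begin{enumerate}[(i)]
\item Every vector that clears this market is at least $\tau$ and has the same list prices.
\item If $\tau'$ is the outcome after a push to $b$, then $\tau'_b\ge\tau_b$, and no list price changes by more than~$1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau'$ be any vector of clocks and $B=\{a:\tau'_a<\tau_a\}$.
We first show that $\ex_B(\tau')>0$ if $B\ne\emptyset$.
Let $\tau^\circ$ be the state of the auction just before the last tick at a post of~$B$.
That post has positive excess and no excess is negative, so $\ex_B(\tau^\circ)>0$.
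We have $\tau'_a\le\tau_a-1\le\tau^\circ_a$ on $B$, and $\tau'_a\ge\tau_a\ge\tau_a^\circ$ outside~$B$.
So \eqref{eq:gs} gives $\ex_B(\tau')\ge\ex_B(\tau^\circ)>0$.

If $\tau'$ clears the market, it follows that $B=\emptyset$.
Its list prices are then at least those of $\tau$ and have the same sum. This proves (i).

For (ii), let $\ex'$ denote the excess after the push.
If $b\in B$, then $0=\ex'_B(\tau')\ge\ex_B(\tau')>0$, a contradiction.
Furthermore, \eqref{eq:gs} gives
\[
0=\ex'_B(\tau')\ge\ex_B(\tau')-1\ge\sum_{a\in B}\big(\pi(\tau_a)-\pi(\tau'_a)\big)-1 .
\]
So the list prices that fall do so by at most $1$ in total.
Since the sum of all list prices is unchanged, the same holds for those that rise.
\end{proof}

Consider the outcome of a market $(M\setminus\{v\},w)$.
No clock stops right after a tick belonging to a clone of $v$, since undoing that tick would give a smaller clearing vector.
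Hence all clones of $v$ have the same vector of personal prices, which we denote by $q^v(w)$.
It does not depend on the report of~$v$.

\begin{definition}[Menus and critical pairs]
Let $(M,o)$ be a market with $o\ge\one$, and let $p(o)$ be the vector of list prices at its outcome.
A bidder is \emph{split} at $o$ if her clones do not all demand the same post at this outcome.

The \emph{menu} of bidder $v$ at $o$ offers each post $a$ at the price $q^v_a(o+e_a)$.
Let $b=b_v(o)$ be the post that she demands from this menu, and let $t_v(o)=q^v_b(o+e_b)$ be its price.
Let $c_v(o)$ be the post that she demands at the prices $q^v(o+e_b)$.
The pair $(v,o)$ is \emph{critical} if $v$ is split at $o$ and $c_v(o)\ne b_v(o)$.
\end{definition}

So the menu quotes each post at the price it would have if $v$ were forced to go there.
We now show that the price of the chosen post differs noticeably from its list price only for critical pairs, and that the bidder of such a pair chooses another post at a neighboring base load.

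\begin{lemma}\label{lem:menu}
Let $b=b_v(o)$ and $c=c_v(o)$.
\begin{enumerate}[(i)]
\item The menu price of each post $a$ is within $1$ of $p_a(o)$.
\item At most $m$ bidders are split at $o$. If $v$ is not split, then her clones demand $b$.
\item If $(v,o)$ is not critical, then $|t_v(o)-p_b(o)|\le1/N$.
\item We have $b_v(o+e_b-e_c)=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the outcome of $(M,o)$, and let $\tau^a$ be the outcome of $(M\setminus\{v\},o+e_a)$.
The latter market arises by a push to~$a$.
By Lemma~\ref{lem:auction}(ii), $\tau^a_a\ge\tau_a$, and the menu price of $a$ lies between $p_a(o)-1/N$ and $p_a(o)+1$.
This proves (i).

Each clock gives different personal prices to the clones of at most one bidder, so at most $m$ bidders are split.
Suppose that all clones of $v$ demand $a$ at~$\tau$.
Then $\tau$ clears $(M\setminus\{v\},o+e_a)$.
By Lemma~\ref{lem:auction}(i), $\tau^a\le\tau$ and the two vectors have the same list prices.
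Compared with the prices of any one clone of $v$ at $\tau$, the menu thus makes $a$ no more expensive and no other post cheaper.
So $a=b$.
This proves (ii), and it proves (iii) if $v$ is not split.
If instead $c=b$, then $\tau^b$ clears $(M,o)$, so its list prices are $p(o)$, and (iii) follows again.

For (iv), let $w=o+e_b$.
The menu at $w-e_c$ offers $c$ at the price $q^v_c(w)$.
It offers $a\neq c$ at the price $q^v_a(w-e_c+e_a)$, which is at least $q^v_a(w)$ by Lemma~\ref{lem:auction}(ii).
Since $v$ demands $c$ at $q^v(w)$, she demands $c$ from this menu.
\end{proof}

\subsection{Delivering the Chosen Tickets}\label{sub:deliver}

The next lemma is where the third post matters most.
It changes the price at which an agent gets post $b$ by moving her between $b$ and $c$, with almost no effect on what she gets at~$c$.
For $r\in\mathbb Z^A$, let $I(r)=\{r+z: z\in Z,\ \|z\|_\infty\le L-2\}$.
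Let $\zeta=\lambda^4-\lambda^{-4}$.

\begin{lemma}\label{lem:shift}
Let $r\in\mathbb Z^A$, let $b\ne c$ be posts, and let $x,x'\in[r_b-2,r_b+2]$.
There is a real function $h$, vanishing outside $I(r)$, such that $|h(s)|\le\zeta\rho(s-r)$ for all $s\in I(r)$, and
\[
\Big\|\,[b,x']-[b,x]-\sum_s h(s)\big(e_{(b,s_b)}-e_{(c,s_c)}\big)\Big\|_1\le4\theta .
\]
\end{lemma}

\begin{proof}
Let $d$ be the first post outside $\{b,c\}$, and let $G_x$ be the distribution of
\[
s=r+(\rd(x)-r_b)(e_b-e_d)+z,\qquad z\sim\rho .
\]
Under $G_x$, the cell $(b,s_b)$ has distribution $[b,x]$, while the distribution of $(c,s_c)$ does not depend on~$x$.
So the displayed norm would be zero for $G_{x'}-G_x$ in place of~$h$.
Let $h$ be the restriction of $G_{x'}-G_x$ to $I(r)$.

Since $|\rd(x)-r_b|\le2$, we have $s\notin I(r)$ only if $\|z\|_\infty\ge L-3$.
The restriction thus removes mass at most $\theta$ from each of $G_x$ and $G_{x'}$, which gives the bound $4\theta$.
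For $s\in I(r)$ and an integer $j$ with $|j|\le2$, the vector $s-r-j(e_b-e_d)$ lies in~$Z$.
By \eqref{eq:lip}, both $G_x(s)$ and $G_{x'}(s)$ lie between $\lambda^{-4}\rho(s-r)$ and $\lambda^{4}\rho(s-r)$.
\end{proof}

We return to the parameters \eqref{eq:par} and define the main step.

\begin{construction}[Main step]\label{con:main}
Let $\omega$ be the distribution of $P\one+z$ for $z\sim\rho$.
A base load $o$ in its support is \emph{inner} if $\|o-P\one\|_\infty\le L-1$.
Let $\Lambda_o$ be the distribution of $\rd(p(o))+z$, with a fresh $z\sim\rho$.
Draw $o\sim\omega$ and then $s\sim\Lambda_o$; we call $(o,s)$ the \emph{state}.

In state $(o,s)$, each bidder $v$ goes to $b_v(o)$ unless she makes one of the following \emph{moves}.
Consider any critical pair $(v,o)$ with $o$ inner.
Write $b=b_v(o)$, $c=c_v(o)$, and $o'=o+e_b-e_c$.
Let $r$ be the value of $\rd(p(o))$ for $U=0$.
Let $h=h_{v,o}$ be the function from Lemma~\ref{lem:shift} for $x=p_b(o)$ and $x'=t_v(o)$; the lemma applies by Lemma~\ref{lem:menu}(i).
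The pair $(v,o)$ creates these moves:
\begin{itemize}
\item if $h(s)<0$, then in state $(o,s)$ bidder $v$ moves from $b$ to $c$ with probability $\dfrac{|h(s)|}{\Lambda_o(s)}$;
\item if $h(s)>0$, then in state $(o',s)$ she moves from $c$ to $b$ with probability $\dfrac{\omega(o)\,h(s)}{\omega(o')\,\Lambda_{o'}(s)}$.
\end{itemize}
The second move starts from the right post by Lemma~\ref{lem:menu}(iv).
The moves of a bidder in one state are mutually exclusive.
We let $x_v$ be the resulting distribution of her post in that state. \hfill$\diamond$
\end{construction}

\begin{lemma}\label{lem:feasible}
The main step is well defined.
In every state, each $x_v$ is a distribution, and there is a random assignment with profile $s$ that places each bidder $v$ according to~$x_v$.
\end{lemma}

\begin{proof}
We first bound the probability of a move, using the notation of the construction.
Since $o$ is inner, \eqref{eq:lip} gives $\omega(o')\ge\lambda^{-2}\omega(o)$.
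By Lemma~\ref{lem:auction}(ii), $\|p(o')-p(o)\|_\infty\le1$.
Rounding changes an entry by less than $1$, so every value $\tilde r$ of $\rd(p(o))$ or $\rd(p(o'))$ satisfies $\|\tilde r-r\|_\infty\le2$.
For $s\in I(r)$ we get $s-\tilde r\in Z$, and so both $\Lambda_o(s)$ and $\Lambda_{o'}(s)$ are at least $\lambda^{-2m}\rho(s-r)$.
Each move therefore has probability at most
\[
\lambda^{2m+2}\zeta\ \le\ \lambda^{2m+6}\cdot8(\lambda-1)\ \le\ \frac{\exp(1/4)}{2m}\ <\ \frac1m .
\]

Now fix any state $(o,s)$.
A move of $v$ is created either by $(v,o)$ or by a pair $(v,o-e_a+e_{b_v(o)})$ with $a\ne b_v(o)$.
So she has at most $m$ moves, and $x_v$ is a distribution.

A move into a fixed post $a$ is created by a critical pair with base load $o$ or $o-e_a+e_c$ for some $c\ne a$.
By Lemma~\ref{lem:menu}(ii), there are at most $m^2$ such pairs.
By the same lemma and market clearing, at most $p_a(o)-o_a+m$ bidders have $b_v(o)=a$.
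Since $o_a\ge P-L$, we obtain
\[
\sum_{v\in M}x_v(a)\ \le\ p_a(o)-(P-L)+2m\ =\ p_a(o)-L-1\ \le\ s_a .
\]
Divide the unused capacity of each post equally among the reserve.
This gives a non-negative matrix with row sums $1$ and integer column sums~$s_a$.
By the Birkhoff--von Neumann theorem \citep[see][]{BCKM}, it is a convex combination of $0$--$1$ matrices with the same sums, and such a combination can be found in polynomial time.
\end{proof}

The target of $v$ is the ticket that she chooses at a random base load:
\[
\mu_v=\sum_o\omega(o)\,[\,b_v(o),\,t_v(o)\,].
\]

\begin{lemma}\label{lem:error}
The targets $\mu_v$ are distributions on $C$ and satisfy (T1). There are random vectors $\xi_v$ that satisfy (T2).
\end{lemma}

\begin{proof}
All list prices and menu prices at a base load in the support of $\omega$ lie between $P-L$ and $n-(P-L)$.
For a menu price, note that the post in question has an extra unit of base load.
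Since $P>2L$, the targets and the lotteries of the main step are supported on~$C$.
Neither $\omega$ nor the menus of $v$ depend on her report, and a truthful report selects a best ticket from every menu.
This proves (T1).

Set $h_{v,o}=0$ unless $(v,o)$ is critical and $o$ is inner.
With $b=b_v(o)$ and $c=c_v(o)$, define
\[
\xi_{v,o}=[b,t_v(o)]-[b,p_b(o)]-\sum_sh_{v,o}(s)\big(e_{(b,s_b)}-e_{(c,s_c)}\big).
\]
Its entries sum to zero.
Without moves, the base load $o$ contributes $\omega(o)[b,p_b(o)]$ to the lottery of~$v$.
The moves created by $(v,o)$ add exactly $\omega(o)$ times the last sum.
Hence $\mu_v$ minus the lottery of $v$ equals $\sum_o\omega(o)\xi_{v,o}$.

If $o$ is inner, then $\|\xi_{v,o}\|_1\le4\theta$ for a critical pair, by Lemma~\ref{lem:shift}.
For any other pair, $\|\xi_{v,o}\|_1\le2/N$ by Lemma~\ref{lem:menu}(iii) and \eqref{eq:ticket}.
If $o$ is not inner, then $\|\xi_{v,o}\|_1\le2$, and this happens with some probability $\theta'\le\theta$.
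Draw $o^{(1)}$ from $\omega$ conditioned on being inner, and $o^{(2)}$ conditioned on not being inner.
Let
\[
\xi_v=(1-\theta')\,\xi_{v,o^{(1)}}+\theta'\,\xi_{v,o^{(2)}} .
\]
This vector has the required mean, and $\|\xi_v\|_1\le2/N+6\theta\le\delta/(mn^2)$ by Observation~\ref{obs:tail}.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:main}}\label{sub:correct}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$, and let $\delta\in(0,1/2]$ be rational.
Algorithm~\ref{alg:main} is SP and runs in time polynomial in the input size and $1/\delta$.
Its reserve is a uniformly random set of $O(m^2\log(n/\delta))$ agents.
On every instance, with probability at least $1-\delta$, all agents outside the reserve are $K$-content for $K=O(m\log(n/\delta))$.
\end{theorem}

\begin{proof}
If $m>n$, then all agents are in the reserve and the claims are trivial.
Otherwise $L=O(m\log(n/\delta))$, which bounds the size of the reserve, and we may assume $M\ne\emptyset$.
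Strategyproofness follows from Lemmas~\ref{lem:repair}, \ref{lem:feasible}, and~\ref{lem:error}.

We show that the main step always makes every bidder $K$-content for $K=2L+4$.
Let $v$ be placed at $a$ in state $(o,s)$.
By the construction and Lemma~\ref{lem:menu}(iv), $a=b_v(\tilde o)$, where $\tilde o$ equals $o$ or arises from it by moving one unit.
By Lemmas~\ref{lem:auction}(ii) and~\ref{lem:menu}(i), the price of each post $d$ on her menu at $\tilde o$ is within $2$ of $p_d(o)$.
Every congestion in the support of a ticket is within $L+1$ of its price, and $|s_d-p_d(o)|\le L+1$.
So every congestion in the support of her ticket for $d$ is within $K$ of~$s_d$.
The value of her ticket for $a$ is thus at most $u_v(a,\clip{s_a-K})$, and the value of her ticket for $d$ is at least $u_v(d,\clip{s_d+K})$.
She demands $a$ from this menu, so she is $K$-content.

Finally, we bound the running time.
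The weight $\lambda^{-\|z\|_1}$ is a product over the posts.
Dynamic programming over posts and partial sums therefore gives the total weight of the zero-sum vectors in any box, as a rational number of polynomial length.
This lets us evaluate $\rho$, $\omega$, $\Lambda_o$, the ticket values, $h_{v,o}$, and each entry of $\xi_{v,o}$.
It also lets us sample from $\rho$ one coordinate at a time, even conditioned on a box or its complement.
The main step needs the menus only at the drawn base load and its fewer than $m^2$ neighbors.
The repair step needs them at two base loads.
Altogether, we run polynomially many auctions of $O(mn^2N^2)$ ticks each.
\end{proof}

\subsection{A Variant for Many Posts}\label{sub:many}

Theorem~\ref{thm:main} says nothing when $m^2\ge n$.
In that range we give every bidder a small chance of being at every post, so that Lemma~\ref{lem:shift} can be applied to all of them.

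\begin{theorem}\label{thm:many}
For $m\ge3$, there is a polynomial-time SP mechanism under which, on every instance, the expected number of agents who are not $K$-content is $O(\sqrt{mn\log n})$, where $K=O(\sqrt{(n/m)\log n})$.
\end{theorem}

\begin{proof}
We may assume $m\log n\le n$, as the bound is trivial otherwise.
Let $\sigma\ge40$ be an integer of order $\sqrt{n/(m\log n)}$.
Set $\lambda=1+1/\sigma$, $\delta=1/n$, and $N=1$, and define $L$ from $\lambda$ as in \eqref{eq:par}.
Then $L=O(\sigma\log n)$, $\zeta=O(1/\sigma)$, and $\zeta\le1/4$.
Set $\varepsilon=4\zeta$ and $P=2L+1+\lceil2\varepsilon n/m\rceil$.
The reserve has at most $mP=O(\sqrt{mn\log n})$ agents, and we may assume $M\ne\emptyset$.
We keep Algorithm~\ref{alg:main} but replace its main step.

Use the single base load $o=P\one$, and let $p=p(o)$, which is now an integer vector.
No bidder is split, so exactly $p_a-P$ bidders have $b_v(o)=a$.
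Define
\[
\mu_v=(1-\varepsilon)\,[\,b_v(o),t_v(o)\,]+\frac\varepsilon m\sum_{a\in A}[\,a,\,q^v_a(o+e_{a_1})\,].
\]
The second term does not depend on the report of $v$, so (T1) holds.
By Lemma~\ref{lem:auction}(ii), each of these $m+1$ tickets has a price within $2$ of the corresponding entry of~$p$.
All these prices and all entries of $p$ lie between $P-1$ and $n-P$, so all cells below belong to~$C$.
Let $y_v(a)\ge\varepsilon/m$ be the probability of post $a$ under~$\mu_v$.

Draw $s=p+z$ with $z\sim\rho$, and start from $x_v=y_v$.
For each of the $m+1$ tickets $[b,x']$, with weight $y$, and each post $c\ne b$, take $h$ from Lemma~\ref{lem:shift} with $r=p$ and $x=p_b$.
Transfer the signed amount
\[
\frac{y}{m-1}\cdot\frac{h(s)}{\rho(s-p)}
\]
from $x_v(c)$ to $x_v(b)$.
After all transfers, $|x_v(a)-y_v(a)|\le\zeta y_v(a)+\zeta/(m-1)$.
Hence $x_v(a)\ge3\zeta/m-\zeta/(m-1)\ge0$ and $x_v(b_v(o))\ge1-2\varepsilon$.
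Moreover,
\[
\sum_{v\in M}x_v(a)\le(1+\zeta)\Big((1-\varepsilon)(p_a-P)+\frac{\varepsilon n}m\Big)+\frac{\zeta n}{m-1}\le p_a-P+\frac{2\varepsilon n}{m}\le s_a .
\]
So the distributions $x_v$ can be realized with profile $s$, as in Lemma~\ref{lem:feasible}.

The difference between $\mu_v$ and the lottery of $v$ is a convex combination of the error vectors in Lemma~\ref{lem:shift}.
Its norm is at most $4\theta\le\delta/(mn^2)$, so it can itself serve as~$\xi_v$.
By Lemma~\ref{lem:repair}, the mechanism is SP.
As in Theorem~\ref{thm:main}, it runs in polynomial time, and a bidder whom the main step places at $b_v(o)$ is $(2L+4)$-content.
The expected number of other agents is at most $mP+2\varepsilon n+\delta n=O(\sqrt{mn\log n})$.
\end{proof}

\section{Lower Bounds for SP Mechanisms}\label{sec:lower}

Both bounds in this section use the types of Example~\ref{ex:types}.
For these types, a misreport under an SP mechanism raises the expected base utility by at most~$\eta$.

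The first bound shows that randomization, cardinal reports, and slack on both sides are all needed.
It also covers the \emph{top-$n$ guarantee} of \citet{BM}, which an agent receives if fewer than $n$ cells are strictly better for her than her own.

\begin{theorem}\label{thm:linear}
Let $m\ge2$, $n\ge60$, and $K\ge0$.
In each of the following cases, there is an instance on which the expected number of \emph{bad} agents is at least $n/150$.
\begin{enumerate}[(i)]
\item The mechanism is SD-SP, and bad means misplaced.
\item The mechanism is SP, and bad means not $(0,K)$-content.
\item The mechanism is SP, and bad means not receiving the top-$n$ guarantee.
\item The mechanism is SP, and bad means not $(K,0)$-content.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix two posts $a,b$ and the threshold $k=\lfloor n/2\rfloor$.
Let $\varepsilon n$ be the largest expected number of bad agents over all instances with types $X,Y,F$.
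Relabeling the agents uniformly at random preserves SP and SD-SP and does not increase~$\varepsilon$.
So we may assume that agents with equal reports have equal lotteries.

Let $Q$ be an instance with $\lceil n/10\rceil$ agents of type $X$, equally many of type $Y$, and all others of type~$F$.
Let $Q'$ arise from $Q$ by changing one $F$ to~$X$.
Both instances have at least $3n/4$ agents of type~$F$.
Let $\alpha$ and $\alpha'$ be the probabilities of $s_a\le k$ at $Q$ and~$Q'$.
Call a cell $(a,j)$ \emph{quiet} if $j\le k$, and \emph{crowded} otherwise.
We use three facts.
\begin{enumerate}[(1)]
\item In all four cases, an $X$ outside $a$ and a $Y$ outside $b$ are bad.
By symmetry, an $F$ who reports $Y$ at $Q$ or $Q'$ is therefore at $b$ with probability at least $1-10\varepsilon$.
Likewise, an $F$ who reports $X$ at $Q$ gets a quiet cell with probability at least $\alpha'-10\varepsilon$.
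\item At most $k$ agents get a quiet cell. So a truthful $F$ at $Q$ gets one with probability at most $2\alpha/3$.
\item If $s_a>k$, then at least $n/4$ agents of type $F$ are at $a$. So a truthful $F$ gets a crowded cell with probability at least $(1-\alpha)/4$ at $Q$, and at least $(1-\alpha')/4$ at~$Q'$.
\end{enumerate}

In case (i), compare truth with the report $Y$ for an $F$ at~$Q'$.
By SD-SP, she gets a crowded cell with probability at most $10\varepsilon$, so $\alpha'\ge1-40\varepsilon$.
Now compare truth with the report $X$ at~$Q$.
The probabilities of a quiet cell give $2/3\ge1-50\varepsilon$, that is, $\varepsilon\ge1/150$.

In cases (ii) and (iii), an $F$ in a crowded cell is bad, so $\alpha'\ge1-4\varepsilon$ by~(3).
At $Q$, the report $X$ thus gives an $F$ expected base utility at least $1-14\varepsilon$.
Truth gives at most $5/6$ by~(2).
Hence $14\varepsilon\ge1/6-\eta$.

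In case (iv), if $s_a\le k$, then every $F$ outside $a$ is bad, and there are at least $n/4$ of them.
So $\alpha\le4\varepsilon$.
By (2) and (3), a truthful $F$ at $Q$ has expected base utility at most
\[
\frac12+\frac\alpha3-\frac{1-\alpha}8\le\frac38+2\varepsilon ,
\]
while the report $Y$ gives at least $1/2-5\varepsilon$.
Hence $7\varepsilon\ge1/8-\eta$.
In all cases $\varepsilon\ge1/150$.
\end{proof}

The second bound shows that exceptions are unavoidable, and that their number grows with the number of posts.

\begin{theorem}\label{thm:m}
Let $m\ge2$ and $g=\lfloor\min(m,n)/2\rfloor$.
For every SP mechanism, there is an instance on which the expected number of misplaced agents is at least $g/252$.
\end{theorem}

\begin{proof}
Form $g$ disjoint \emph{gadgets}, each with its own two posts $a,b$ and two agents.
Add the remaining $n-2g$ agents to the first gadget as \emph{fillers} of type~$X$.
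The threshold $k$ of a gadget is one more than its number of fillers.
Draw the type of every non-filler independently and uniformly from the types $X,Y,F$ of her gadget.
Let $E$ be the expected number of misplaced agents on this random instance.
It suffices to show that $E\ge g/252$.

A gadget is \emph{disturbed} if a misplaced agent belongs to it or is at its post~$a$.
In an undisturbed gadget, every $X$ is at $a$, every $Y$ is at $b$, every $F$ is at $a$ or $b$, and no outsider is at~$a$.
A misplaced agent disturbs at most two gadgets, so some gadget is disturbed with probability at most $2E/g$.
Conditioned on any of its nine pairs of types, it is disturbed with probability at most $\gamma=18E/g$.
Fix this gadget.
The inequalities of SP remain valid after averaging over the types in the other gadgets.

At $(X,F)$, let $\phi$ be the probability that the gadget is undisturbed and the second agent is at~$b$.
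Her expected base utility is at most $\gamma+\phi/2$, while the report $Y$ gives her at least $(1-\gamma)/2$.
So $\phi\ge1-3\gamma-2\eta$.
In the event that defines $\phi$, the first agent receives $(a,k)$.
At $(F,F)$, the first agent can report $X$, so her expected base utility is at least $1-3\gamma-3\eta$.
The same argument applies to the second agent.
But their base utilities sum to at most $3/2$ in an undisturbed gadget, and to at most $2$ otherwise.
Hence
\[
2-6\gamma-6\eta\le\frac32+\frac\gamma2 .
\]
This gives $\gamma\ge1/14$, and so $E\ge g/252$.
\end{proof}

\end{document}
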